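\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Pr}[1]{\mathrm{Pr}\left\lbrace{#1}\right\rbrace}
\newcommand{\h}[1]{\mathrm{h}\left({#1}\right)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
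\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Differential Entropy and Bounded Densities for Series of Independent Finitely Valued Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded density and a finite moment guarantee that the differential entropy exists. We prove a converse, up to convolution, for series of independent finitely valued random vectors. If a series of fair signs with arbitrary coefficients in $\bR^n$ is absolutely continuous, then the sum of six independent copies has a bounded continuous density. The entropy of the series lies between the Fourier integrals $-\log\int|\varphi|^2$ and $-\log\int|\varphi|^6$, where $\varphi$ is its characteristic function and the integrals are normalized by $(2\pi)^{-n}$. For terms whose atoms have mass at least $\beta$, the number six is replaced by $O(\log(1/\beta))$, and this order is optimal. On the absolutely continuous members of this class, the entropy of the sum of two independent copies always exists and is continuous in total variation. Both properties can fail for a single copy.
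\end{abstract}

%%%%%%%
\section{Introduction}

\IEEEPARstart{A}{} random vector $\bX$ with density $f$ has differential entropy $\h{\bX}=-\int f\log f$, provided that the integral converges. Ghourchian, Gohari and Amini \cite{GGA17} showed that a bound on $f$ and a bound on one moment suffice for convergence. Under the same two bounds, they showed that a perturbation of size $\epsilon$ in total variation changes the entropy by $O(\epsilon\log(1/\epsilon))$. Other continuity theorems assume that powers of $f$ are integrable \cite{Otahal94}, or that $\nabla\log f$ grows at most linearly \cite{PW16}. All of them start from some knowledge of the density.

Such knowledge is missing for a basic family of distributions, the sums
\begin{equation}\label{eq:series}
	\bX=\sum_{k\geq1}\bX_k
\end{equation}
of independent discrete terms. The main example is $\sum_k\pm\ba_k$, the output of a linear filter driven by independent binary symbols. By the theorem of Jessen and Wintner \cite{JW35}, the law of \eqref{eq:series} is either absolutely continuous or singular, but even deciding between the two is difficult. What one can compute is the characteristic function $\varphi$, an explicit infinite product. The condition $\varphi\in L^2$ is sufficient for a density, and the condition $\varphi\to0$ at infinity is necessary. For general laws, no condition $\varphi\in L^q$ with $q<\infty$ is necessary, even when the entropy exists. For instance, the density $2/(x\log^3(1/x))$ on $(0,1/\ue)$ has finite entropy. It gives mass $\log^{-2}(1/t)$ to $(0,t)$, so all its convolution powers are unbounded.

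We briefly recall what is known about \eqref{eq:series}. Kahane and Salem \cite{KS58} gave criteria for a series of signs to have a square integrable density. Entropy was used by Garsia \cite{Garsia63} to prove singularity, and by Varj\'u \cite{Varju19} to prove absolute continuity. Much of the later work concerns geometric coefficients, for which the law is self-similar. It includes theorems for typical ratios \cite{Solomyak95,Shmerkin14} and, recently, sharp integrability thresholds for rational ratios \cite{CFMZ26}. The result closest to ours is due to Kittle and Kogler \cite{KK26}: an absolutely continuous self-similar measure has a density in $L^r$ for some $r>1$. By Young's inequality, some convolution power of it is then bounded, the power depending on the measure. Self-similarity cannot be dropped from their theorem, as Example \ref{ex:one} below shows. In a different setting, Bobkov and Madiman \cite{BM11} bounded a density in terms of its entropy: $\sup f\leq\ue^{n-\h{\bX}}$ for log-concave $f$ on $\bR^n$.

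Here we show that, for the series \eqref{eq:series}, the boundedness hypothesis of \cite{GGA17} becomes necessary after a fixed number of convolutions. No self-similarity, separation or arithmetic condition is assumed, and the exponents do not depend on the dimension.
\begin{itemize}
	\item Every absolutely continuous series of fair signs has $\varphi\in L^6$. The sum of six independent copies has a bounded density, which is at most $\ue^{-\h{\bX}}$ (Theorem \ref{thm:signs}).
	\item For arbitrary finitely valued terms, the same Fourier bounds hold when the factor of the $k$th term is raised to a power of order $\log(1/\beta_k)$, where $\beta_k$ is the mass of its smallest atom (Theorem \ref{thm:general}).
	\item If the $\beta_k$ are bounded below by a fixed $\beta>0$ and $\bX$ is absolutely continuous, then the entropy of the sum of two independent copies exists. Within this class it is continuous in total variation, locally with the modulus of \cite{GGA17} (Theorem \ref{thm:two}). The number two cannot be lowered.
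\end{itemize}

The proofs rest on reverse hypercontractivity, which goes back to Borell \cite{Borell82} and was developed in \cite{MOS13}. The idea of smoothing a test function before inserting it into the variational formula for entropy is taken from Liu, van Handel and Verd\'u \cite{LHV20}. The usual smoothing resamples the individual terms, so it does not act on functions of their sum. We construct smoothing operators that are convolutions, and whose Fourier transforms are bounded below by powers of $|\varphi|$. Related estimates on finite groups are Samorodnitsky's bounds for noisy functions on the cube \cite{Sam20} and the varentropy bounds for abelian random walks in \cite{BHS26}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:main} states the theorems and gives two examples that show their limits. The proofs occupy Section \ref{sec:proofs}, with the lemmas collected in the appendix.

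%%%%%%%
\section{Definitions and Notations}\label{sec:def}

Logarithms are natural unless a base is shown. We write $|\bx|$ for the Euclidean norm of a vector and $|A|$ for the Lebesgue measure of a set. The law of $\bX$ is $P_\bX$, and $\|P-P'\|_1\in[0,2]$ is the total variation distance. A prime on a random variable indicates an independent copy, and $\bX^{*j}$ is the sum of $j$ independent copies of $\bX$. The characteristic function of a law $\mu$ is $\hat\mu(\xi)=\int\ue^{\mathrm{i}\xi\cdot\bx}\mu(\mathrm{d}\bx)$.

\begin{definition}[Discrete Series]\label{def:series}
A \emph{discrete series} is an almost surely convergent series \eqref{eq:series} of independent random vectors in $\bR^n$, each taking finitely many values. We denote the law of $\bX_k$ by $\mu_k$, its characteristic function by $\varphi_k$, and the mass of its smallest atom by $\beta_k$. The characteristic function of $\bX$ is $\varphi=\prod_k\varphi_k$. For $0<\beta\leq1/2$, the class $\cS^n_\beta$ consists of the discrete series with $\beta_k\geq\beta$ for all $k$.
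\end{definition}

\begin{remark}\label{rem:basic}
Up to translation, $\cS_{1/2}^n$ consists of the series $\sum_k\pm\ba_k$ with independent fair signs and $\sum_k|\ba_k|^2<\infty$. In any class $\cS^n_\beta$, convergence forces $\Pr{|\bX_k|>1}<\beta$ for large $k$, and hence $|\bX_k|\leq1$. The terms are thus uniformly bounded, and $\E|\bX|^2<\infty$ by the three-series theorem. Interleaving independent copies shows that $\bX^{*j}\in\cS_\beta^n$ whenever $\bX\in\cS_\beta^n$.
\end{remark}

\begin{definition}[Entropy and Fourier Integrals]
We say that $\h{\bX}$ \emph{exists} if $\bX$ has a density $f$ with $f\log f\in L^1$. If $\E|\bX|^2<\infty$ and the entropy does not exist, we set $\h{\bX}=-\infty$; when there is a density, this is the value of the integral. For $q>0$ we put
\begin{equation}
	\F_q(\bX):=-\log\left(\frac{1}{(2\pi)^n}\int_{\bR^n}|\varphi(\xi)|^q\ud\xi\right)\in[-\infty,\infty).
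\end{equation}
\end{definition}

The quantity $\F_q$ is nondecreasing in $q$. We shall use the following standard bounds, which come from Jensen's inequality and the Gaussian maximum entropy property. If $r>1$, $\|f\|_r\leq m$ and $\int|\bx|^2f\leq v$, then $\h{f}$ exists and
\begin{equation}\label{eq:basic}
	-\frac{r}{r-1}\log m\leq\h{f}\leq\frac n2\log\frac{2\pi\ue v}{n}.
\end{equation}

\begin{definition}[\cite{GGA17}]
The class $(\alpha,v,m)\text{--}\mathcal{AC}^n$ is formed by the laws on $\bR^n$ with $\sum_i\E|X_i|^\alpha<v$ and with a density whose essential supremum is less than $m$.
\end{definition}

The last definition is needed only in the proofs.

\begin{definition}[Smoother]\label{def:smoother}
Let $0<p<1$, and let $\bX\sim\mu$ and $\bY\sim\eta$ be independent. We call $\eta$ a \emph{$p$-smoother} of $\mu$ if
\begin{equation}\label{eq:RH}
	\E\log G(\bX)\geq\frac1p\log\E\left[Q(\bX+\bY)^p\right],\qquad G(\bx):=\E\,Q(\bx+\bY),
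\end{equation}
for every Borel function $Q$ with $0<\inf Q\leq\sup Q<\infty$. For $0<\theta<1$, with $\bar\mu$ the law of $\bX-\bX'$, we also put
\begin{equation}
	\zeta_\theta[\mu]:=(1-\theta)\sum_{j\geq0}\theta^j\bar\mu^{*j}.
\end{equation}
\end{definition}

A translate of a $p$-smoother is a $p$-smoother. From $1+x\leq\ue^x$ and $1-x\leq-\log x$ we obtain
\begin{equation}\label{eq:zetahat}
	\widehat{\zeta_\theta[\mu]}=\frac{1}{1+\frac{\theta}{1-\theta}\left(1-|\hat\mu|^2\right)}\geq|\hat\mu|^{\frac{2\theta}{1-\theta}}.
\end{equation}

%%%%%%%
\section{Main Results}\label{sec:main}

The first theorem places the entropy of every series of signs between two Fourier integrals. It also gives a necessary condition for absolute continuity of the same form as the classical sufficient condition $\varphi\in L^2$.

\begin{theorem}\label{thm:signs}
Let $q_*=3+2\sqrt2<6$. Every $\bX\in\cS_{1/2}^n$ satisfies
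\begin{equation}\label{eq:sandwich}
	\F_2(\bX)\leq\h{\bX}\leq\F_{q_*}(\bX).
\end{equation}
If $\bX$ is absolutely continuous, then $\varphi\in L^q$ for every $q>q_*$, whether or not $\h{\bX}$ exists. In that case $\bX^{*6}$ has a bounded continuous density, which is at most $\ue^{-\h{\bX}}$.
\end{theorem}

The second theorem applies to all discrete series, with no uniform bound on the atoms.

\begin{theorem}\label{thm:general}
Let $q(\beta)=17\left(3+\log(1/\beta)\right)$. If a discrete series $\bX$ is absolutely continuous, then
\begin{equation}\label{eq:general}
	I:=\frac{1}{(2\pi)^n}\int_{\bR^n}\prod_{k\geq1}|\varphi_k(\xi)|^{q(\beta_k)}\ud\xi<\infty.
\end{equation}
If $\h{\bX}$ exists, then $I\leq\ue^{-\h{\bX}}$. In particular, every $\bX\in\cS_\beta^n$ satisfies
\begin{equation}\label{eq:sandwich2}
	\F_2(\bX)\leq\h{\bX}\leq\F_{q(\beta)}(\bX),
\end{equation}
and if it is absolutely continuous, then $\bX^{*j}$ has a bounded continuous density for all $j\geq q(\beta)$.
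\end{theorem}

\begin{corollary}\label{cor:equiv}
For $\bX\in\cS_\beta^n$, the following are equivalent:
\begin{enumerate}
	\item $\bX^{*j}$ is absolutely continuous for some $j$;
	\item $\varphi\in L^q$ for some $q<\infty$;
	\item $\bX^{*j}\in(2,v,m)\text{--}\mathcal{AC}^n$ for some $j,v,m$;
	\item $\h{\bX^{*j}}$ exists for some $j$.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $\nu_\lambda$ be the law of $\sum_{k\geq0}\pm\lambda^k$. Then $\hat\nu_{\lambda^{1/j}}(\xi)=\prod_{i=0}^{j-1}\hat\nu_\lambda(\lambda^{i/j}\xi)$. Theorem \ref{thm:signs} and H\"older's inequality therefore show that, whenever $\nu_\lambda$ is absolutely continuous, $\nu_{\lambda^{1/3}}$ has a square integrable density and $\nu_{\lambda^{1/6}}$ has a continuous density.
\end{remark}

For the existence and continuity of the entropy, two copies are enough, however small $\beta$ is. No bound on a density or a moment has to be checked.

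\begin{theorem}\label{thm:two}
For each $\beta\in(0,1/2]$ there is $r>1$, depending only on $\beta$, with the following property. If $\bX\in\cS_\beta^n$ is absolutely continuous, then the density of $\bX^{*2}$ is in $L^r$, and $\h{\bX^{*2}}$ exists. Moreover, there is a constant $C$, depending only on $\beta$ and the law of $\bX$, such that every $\tX\in\cS_\beta^n$ with $\epsilon:=\|P_\bX-P_{\tX}\|_1\leq\beta^2/20$ is absolutely continuous and satisfies
\begin{equation}\label{eq:cont}
	\left|\h{\bX^{*2}}-\h{\tX^{*2}}\right|\leq C\epsilon\log\frac1\epsilon.
\end{equation}
\end{theorem}

Two examples show how far these statements can be improved. In the first, both conclusions of Theorem \ref{thm:two} fail for one copy.

\begin{example}\label{ex:one}
The uniform law on $[0,1]$ belongs to $\cS^1_{1/2}$. We construct absolutely continuous members of $\cS^1_{1/2}$ that are arbitrarily close to it in total variation and have entropy $-\infty$.

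Fix $\epsilon\in(0,1)$. Let $M_1\geq4/\epsilon$ be a power of two, and let $D_1$ be uniform on $\{0,\dots,M_1-1\}$. For $j\geq2$, take $M_j,D_j,S_j$ from Lemma \ref{lem:block}, with accuracy $2^{-j}\epsilon$ and level $L=j$. Let the $D_j$ be independent, put $P_j=M_1\cdots M_j$, and define
\begin{equation}
	X=\sum_{j\geq1}\frac{D_j}{P_j}.
\end{equation}
This is a series of fair bits. Since $0\leq D_j\leq2M_j-2$, we have $X\in[0,2]$, and the terms after the $j$th add up to at most $2/P_j$.

Let $U_j$ be uniform on the subgroup of order $P_j$ of $\bR/\mathbb{Z}$, independently of the $D_i$. The distance between the laws of $U_{j-1}+D_j/P_j$ and $U_j$ equals the distance of $D_j\bmod M_j$ from uniform. By induction, the $j$th partial sum of $X$, taken modulo one, is within $\epsilon$ of $U_j$ in law. Passing to the weak limit, the law of $X\bmod1$ is within $\epsilon$ of uniform. Hence $X$ is not singular, so it is absolutely continuous by \cite{JW35}. Also $\Pr{X\geq1}\leq2/M_1$, so $P_X$ is within $2\epsilon$ of the uniform law on $[0,1]$.

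If $D_j\in S_j$, then $X$ lies in
\[
	A_j=[0,2]\cap\left(P_{j-1}^{-1}\mathbb{Z}+P_j^{-1}(S_j+[0,2])\right),
\]
and $|A_j|/2\leq2\,\#S_j/M_j$. The relative entropy of $X$ with respect to the uniform law on $[0,2]$ is $\log2-\h{X}$. By data processing,
\begin{equation}
	\log2-\h{X}\geq\Pr{X\in A_j}\log\frac{2}{|A_j|}-\log2\geq j-\log2
\end{equation}
for all $j\geq2$. Thus $\h{X}=-\infty$, and by \eqref{eq:basic} the density lies in no $L^r$ with $r>1$.
\end{example}

\begin{example}\label{ex:two}
Suppose that $\varphi\in L^q$ for every absolutely continuous member of $\cS^1_\beta$. We show that
\begin{equation}\label{eq:lower}
	q\geq\max\left\{\ue,\ \log(1/\beta)-3\right\}.
\end{equation}
Let $X=\sum_{k\geq0}\lambda^kB_k$, where the $B_k$ are independent binomial variables with parameters $(m,b)$, $\beta\leq b\leq1/2$, and Shannon entropy $H$. Splitting each $B_k$ into bits shows that $X\in\cS^1_\beta$. By \cite[Theorem 1.2]{Shmerkin14}, $X$ is absolutely continuous for all $\lambda\in(\ue^{-H},1)$ outside a set of Hausdorff dimension zero. Fix such a $\lambda$.

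Put $j=\lceil qm/2\rceil$, and let the $C_k$ be independent binomial variables with parameters $(j,b)$. The variable $Z=\sum_{k\geq0}\lambda^k(C_k-C_k')$ has characteristic function $|\varphi|^{2j/m}\in L^1$, hence a bounded density. With $\rho=\Pr{C_0=C_0'}$, we have $\Pr{|Z|\leq j\lambda^N/(1-\lambda)}\geq\rho^N$ for all $N$. Therefore $\rho\leq\lambda$, and letting $\lambda$ decrease gives $\rho\leq\ue^{-H}$.

For $m=1$ and $b=\beta$, we have $\rho\geq(1-\beta)^{q+2}$ and $H\geq\beta\log(1/\beta)$. Hence $q+2\geq(1-\beta)\log(1/\beta)\geq\log(1/\beta)-1$. For $b=1/2$ and $m\to\infty$, we have $\rho\sim(\pi qm/2)^{-1/2}$ and $\ue^{-H}\sim(\pi\ue m/2)^{-1/2}$. Hence $q\geq\ue$.
\end{example}

A bounded density for $\bX^{*j}$ implies $\varphi\in L^{2j}$. So \eqref{eq:lower} shows that the order $\log(1/\beta)$ in Theorem \ref{thm:general} is optimal, both for the integrability exponent and for the number of copies. For signs, the critical integrability exponent lies in $[\ue,\,3+2\sqrt2]$; we do not know its value.

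%%%%%%%
\section{Proof of the Main Results}\label{sec:proofs}

\subsection{From a smoother to an integrable density}

Let $\bX$ be an absolutely continuous discrete series, and let $0<p\leq1/2$. Suppose that $\eta_k$ is a $p$-smoother of $\mu_k$ for each $k$, and that $\prod_k|\hat\eta_k|$ is not zero almost everywhere. Lemma \ref{lem:tensor} gives a random vector $\bY$, independent of $\bX$, for which \eqref{eq:RH} holds for all bounded continuous $Q\geq0$. Let $g$ be the density of $\bX+\bY$, so that
\begin{equation}\label{eq:ghat}
	|\hat g|=\prod_k|\varphi_k|\,|\hat\eta_k|.
\end{equation}

\begin{proposition}\label{prop:key}
In this setting, the following hold.
\begin{enumerate}
	\item[(a)] If $\h{\bX}$ exists, then $(2\pi)^{-n}\int|\hat g|^{1/p}\leq\ue^{-\h{\bX}}$.
	\item[(b)] Let $\delta\in(0,1)$ and $c>0$ be such that $\Pr{\bX\in A}<\delta$ whenever $|A|<c$. If $1<r<1/(1-p(1-\delta))$, then $\|g\|_r$ is at most a finite constant depending only on $p,\delta,c,r$.
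	\item[(c)] $\hat g\in L^q$ for all $q>1/p$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $u\geq0$ be continuous and compactly supported, with $\int ug>0$. Take $Q=u^{1/p}$ in \eqref{eq:RH}. As $G$ is an average of translates of $Q$,
\begin{equation}\label{eq:test}
	\E\log G(\bX)\geq\frac1p\log\int ug,\qquad\int G=\int u^{1/p}.
\end{equation}

(a) Let $f$ be the density of $\bX$. Jensen's inequality gives $\E\log(G(\bX)/f(\bX))\leq\log\int G$, that is, $\E\log G(\bX)\leq\log\int G-\h{\bX}$. By \eqref{eq:test},
\begin{equation}
	\int ug\leq\ue^{-p\h{\bX}}\|u\|_{1/p}.
\end{equation}
By approximation and Fatou's lemma, this extends to all nonnegative $u\in L^{1/p}$. Hence $\|g\|_{1/(1-p)}\leq\ue^{-p\h{\bX}}$. Since $1/(1-p)\leq2$, the Hausdorff--Young inequality gives (a).

(b) Put $\gamma=p(1-\delta)$. Suppose in addition that $u\leq1$, and write $\int ug=\ue^{-t}$ with $t\geq0$. The variable $-\log G(\bX)$ is nonnegative, and its mean is at most $t/p$. By Markov's inequality, $\Pr{G(\bX)\geq\ue^{-t/\gamma}}\geq\delta$. The set $\{G\geq\ue^{-t/\gamma}\}$ therefore has measure at least $c$, and
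\begin{equation}
	\int u\geq\int G\geq c\,\ue^{-t/\gamma}=c\left(\int ug\right)^{1/\gamma}.
\end{equation}
Approximating indicator functions, we get $\int_Ag\leq(|A|/c)^\gamma$ for all Borel sets $A$ of finite measure. The choice $A=\{g>y\}$ yields
\begin{equation}
	|\{g>y\}|\leq(c^\gamma y)^{-1/(1-\gamma)}.
\end{equation}
In the formula $\int g^r=r\int_0^\infty y^{r-1}|\{g>y\}|\ud y$, use this bound for $y\geq1$ and the bound $1/y$ for $y<1$. This proves (b).

(c) By absolute continuity, every $\delta$ admits some $c$. So $g\in L^r$ for all $1<r<1/(1-p)$, and the Hausdorff--Young inequality applies again.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:signs}: Series of signs}

If $\F_2(\bX)>-\infty$, then $\bX$ has a density with $\|f\|_2^2=\ue^{-\F_2(\bX)}$ by Plancherel's theorem. The lower bound in \eqref{eq:sandwich} is then \eqref{eq:basic} with $r=2$.

For the other claims we may assume that $\bX$ is absolutely continuous, since otherwise $\h{\bX}=-\infty$. By Lemma \ref{lem:smoothers}(a), $\eta_k=\zeta_p[\mu_k]$ is a $p$-smoother of $\mu_k$. By \eqref{eq:zetahat}, $\prod_k|\hat\eta_k|\geq|\varphi|^{2p/(1-p)}$, which is positive near the origin. Equation \eqref{eq:ghat} gives
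\begin{equation}
	|\hat g|^{1/p}\geq|\varphi|^{\frac{1+p}{p(1-p)}}.
\end{equation}
For $p=\sqrt2-1$ the exponent on the right is $q_*$. Parts (a) and (c) of Proposition \ref{prop:key} now give the upper bound in \eqref{eq:sandwich} and the integrability of $\varphi$. Finally, $\varphi^6\in L^1$. By Fourier inversion, $\bX^{*6}$ has a continuous density bounded by the finite number $\ue^{-\F_6(\bX)}\leq\ue^{-\h{\bX}}$.

\subsection{Proof of Theorem \ref{thm:general}: General discrete series}

Let $\ell_k=\lceil2\log(2/\beta_k^2)+8\rceil$. By Lemma \ref{lem:smoothers}(b),
\[
	\eta_k=\mu_k^{*(2\ell_k-1)}*\zeta_{1/2}[\mu_k]
\]
is a $\frac12$-smoother of $\mu_k$, and $|\hat\eta_k|\geq|\varphi_k|^{2\ell_k+1}$ by \eqref{eq:zetahat}. We have
\begin{equation}
	4\ell_k+4\leq16\log\frac1{\beta_k}+8\log2+40\leq\frac{16}{17}\,q(\beta_k).
\end{equation}
Consequently,
\begin{equation}\label{eq:dom}
	\prod_k|\varphi_k|^{q(\beta_k)}\leq\Big(\prod_k|\varphi_k|\,|\hat\eta_k|\Big)^{17/8}.
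\end{equation}
If $\prod_k|\hat\eta_k|=0$ almost everywhere, then $I=0$ and there is nothing to prove. Otherwise Proposition \ref{prop:key} applies with $p=1/2$, and the right side of \eqref{eq:dom} is $|\hat g|^{17/8}$. Part (c) gives $I<\infty$. Since $|\hat g|^{17/8}\leq|\hat g|^2$, part (a) gives $I\leq\ue^{-\h{\bX}}$ when the entropy exists.

For $\bX\in\cS^n_\beta$, the integrand in \eqref{eq:general} is at least $|\varphi|^{q(\beta)}$. The remaining claims follow as for Theorem \ref{thm:signs}.

In Corollary \ref{cor:equiv}, statement 1) implies 2) by Theorem \ref{thm:general} applied to $\bX^{*j}$. Statement 2) implies 3) by Fourier inversion and Remark \ref{rem:basic}. Statement 3) implies 4) by \cite[Theorem 1]{GGA17}, or by \eqref{eq:basic}, and 4) implies 1) by definition.

\subsection{Proof of Theorem \ref{thm:two}: Existence of the entropy}\label{sec:exist}

The plan is to use a smoother so weak that a second copy of $\bX$ smooths at least as much. Take $\theta=\theta(\beta)$ from Lemma \ref{lem:replace}, and set
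\begin{equation}
	K=\log\frac{1}{\theta\beta^2},\qquad p=\frac{\theta}{2K+9},\qquad r=1+\frac p2.
\end{equation}
By Lemma \ref{lem:smoothers}(c), $\eta_k=\zeta_\theta[\mu_k]$ is a $p$-smoother of $\mu_k$. By \eqref{eq:zetahat}, $\prod_k|\hat\eta_k|$ is positive near the origin. Choose $c>0$ such that
\begin{equation}\label{eq:half}
	\Pr{\bX\in A}<\tfrac12\quad\text{whenever}\quad|A|<c.
\end{equation}
Since $r<1/(1-p/2)$, Proposition \ref{prop:key}(b) gives $\|g\|_r\leq m$, where $m$ depends only on $\beta$ and $c$.

Let $\psi$ be a continuous, compactly supported probability density. Convolutions commute, so Lemma \ref{lem:replace} lets us exchange the factors one at a time:
\begin{equation}
	\|\psi*P_\bX*\mu_1*\dots*\mu_N\|_r\leq\|\psi*P_\bX*\eta_1*\dots*\eta_N\|_r.
\end{equation}
The right side does not change when the $\eta_k$ are translated as in Lemma \ref{lem:tensor}. Both series then converge almost surely, and translation is continuous in $L^r$. Letting $N\to\infty$, we obtain
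\begin{equation}
	\|\psi*f\|_r\leq\|\psi*g\|_r\leq m,
\end{equation}
where $f$ now denotes the density of $\bX^{*2}$. Let $\psi$ run through an approximate identity. Fatou's lemma gives $\|f\|_r\leq m$. The entropy of $\bX^{*2}$ exists by \eqref{eq:basic} and Remark \ref{rem:basic}.

\subsection{Proof of \eqref{eq:cont}: Continuity of the entropy}

Since $\epsilon<2$, the law of $\tX$ is not singular, so it is absolutely continuous by \cite{JW35}. Let $f$ and $\tilde f$ be the densities of $\bX^{*2}$ and $\tX^{*2}$. We first bound their norms and moments uniformly in $\tX$.

Choose $c>0$ such that $\Pr{\bX\in A}<1/4$ whenever $|A|<c$. Then \eqref{eq:half} holds for both $\bX$ and $\tX$. By Section \ref{sec:exist}, $\|f\|_r$ and $\|\tilde f\|_r$ are at most some $m$ that does not depend on $\tX$.

Next, choose $R$ with $\Pr{|\bX|>R}\leq\beta^2/40$, so that $\Pr{|\tX|>R}\leq\beta^2/20$. The vector $\bD=\tX-\tX'$ is a series of independent symmetric terms $\bD_k$ whose atoms have mass at least $\beta^2$. Thus $|\bD_k|^2\leq\beta^{-2}\E|\bD_k|^2$, and
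\begin{equation}
	\E|\bD|^4\leq\sum_k\E|\bD_k|^4+3\left(\E|\bD|^2\right)^2\leq2\beta^{-2}\left(\E|\bD|^2\right)^2.
\end{equation}
By the Paley--Zygmund inequality, $|\bD|^2\geq\frac12\E|\bD|^2$ with probability at least $\beta^2/8$. On the other hand, $\Pr{|\bD|>2R}\leq\beta^2/10$. It follows that
\[
	\E|\tX-\E\tX|^2=\tfrac12\E|\bD|^2\leq4R^2.
\]
Chebyshev's inequality then gives $|\E\tX|\leq5R$. The same bounds hold for $\bX$. So $f$ and $\tilde f$ have second moments at most some $v$ that does not depend on $\tX$.

We finish with a standard mixture decomposition; compare \cite{Winter16}. Put $t=\frac12\|f-\tilde f\|_1\leq\epsilon$, and assume $t>0$. With $w=\min(f,\tilde f)/(1-t)$, write
\begin{equation}
	f=(1-t)w+tu,\qquad\tilde f=(1-t)w+t\tilde u,
\end{equation}
where $w,u,\tilde u$ are probability densities. The last two have $L^r$ norm at most $m/t$ and second moment at most $v/t$. All three entropies exist by \eqref{eq:basic}. The entropy of each mixture exceeds the average entropy of its components by an amount between $0$ and the binary entropy $H_{\mathrm b}(t)$. Using \eqref{eq:basic} again,
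\begin{align}
	\big|\h{f}-\mathrm{h}(\tilde f)\big|
	&\leq t\,|\h{u}-\h{\tilde u}|+H_{\mathrm b}(t)\nonumber\\
	&\leq t\left(\frac n2\log\frac{2\pi\ue v}{nt}+\frac{r}{r-1}\log\frac mt\right)+H_{\mathrm b}(t).
\end{align}
Since $t\leq\epsilon<1/\ue$, this is at most $C\epsilon\log(1/\epsilon)$, and \eqref{eq:cont} is proved.

%%%%%%%
%%%%%%%
\appendix

The first lemma is the usual tensorization of reverse hypercontractivity \cite{Borell82,MOS13}, followed by a passage to the limit.

\begin{lemma}\label{lem:tensor}
Let $\bX$ be a discrete series, and let $\eta_k$ be a $p$-smoother of $\mu_k$ for every $k$. Suppose that $\prod_k|\hat\eta_k|$ is not zero almost everywhere. After suitable translations of the $\eta_k$, the series $\bY=\sum_k\bY_k$ of independent vectors $\bY_k\sim\eta_k$ converges almost surely. If these vectors are independent of the $\bX_k$, then $\bX$ and $\bY$ satisfy \eqref{eq:RH} for every bounded continuous $Q\geq0$.
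\end{lemma}

\begin{IEEEproof}
The function $1-|\hat\eta_k(\xi)|^2=\frac12\E|1-\ue^{\mathrm{i}\xi\cdot(\bY_k-\bY_k')}|^2$ is even and has a subadditive square root. Hence the set where $\sum_k(1-|\hat\eta_k|^2)<\infty$ is a subgroup of $\bR^n$. It has positive measure, so it is all of $\bR^n$ by Steinhaus' theorem. For independent real variables, convergence of this sum on a set of positive measure implies that their series converges almost surely after centering \cite[Ch.~III, \S2]{Doob53}. Applying this to each coordinate proves the first claim.

Suppose now that $Q$ is continuous and bounded between two positive constants. Consider two terms, and put $\bZ_i=\bX_i+\bY_i$. Subscripts on $\E$ show which variables are averaged. Define $\widetilde Q(\bz)=\left(\E\,Q(\bZ_1+\bz)^p\right)^{1/p}$. For fixed $\bx_2$, apply \eqref{eq:RH} for the first term to the function $\bz\mapsto\E\,Q(\bz+\bx_2+\bY_2)$. Then use the reverse Minkowski inequality, valid for $p<1$. This gives
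\begin{align}
	\E_{\bX_1}\log\E_{\bY_1,\bY_2}Q(\bZ_1+\bx_2+\bY_2)
	&\geq\frac1p\log\E_{\bZ_1}\left[\left(\E_{\bY_2}Q(\bZ_1+\bx_2+\bY_2)\right)^p\right]\nonumber\\
	&\geq\log\E\,\widetilde Q(\bx_2+\bY_2).
\end{align}
Average over $\bx_2\sim\mu_2$, and apply \eqref{eq:RH} for the second term to $\widetilde Q$. The result is at least
\[
	\frac1p\log\E\,\widetilde Q(\bZ_2)^p=\frac1p\log\E\,Q(\bZ_1+\bZ_2)^p.
\]
By induction, \eqref{eq:RH} holds for all partial sums. By Fubini's theorem and bounded convergence, it holds for $\bX$ and $\bY$. For a bounded continuous $Q\geq0$, apply it to $Q+\delta$ and let $\delta\downarrow0$, using monotone convergence.
\end{IEEEproof}

The next lemma constructs the smoothers. Part (a) reduces to Borell's two-point inequality \cite{Borell82}, and we include the short proof.

\begin{lemma}\label{lem:smoothers}
Let $\mu$ be a finitely supported law whose atoms have mass at least $\beta$, and put $K_\theta=\log(1/(\theta\beta^2))$.
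\begin{enumerate}
	\item[(a)] If $\mu$ is uniform on at most two points, then $\zeta_p[\mu]$ is a $p$-smoother of $\mu$ for every $p\in(0,1)$.
	\item[(b)] If $\ell\geq2K_{1/2}+8$ is an integer, then $\mu^{*(2\ell-1)}*\zeta_{1/2}[\mu]$ is a $\frac12$-smoother of $\mu$.
	\item[(c)] For every $\theta\in(0,1)$, $\zeta_\theta[\mu]$ is a $p$-smoother of $\mu$ with $p=\theta/(2K_\theta+9)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use the notation of Definition \ref{def:smoother} and put $s=p/(1-p)$. Scale $Q$ so that $V:=\log G(\bX)$ has mean zero. We must show that $\E\,Q(\bX+\bY)^p\leq1$. It is enough to find a positive random variable $W$ with
\begin{equation}\label{eq:W}
	\E\left[Q(\bX+\bY)\,W\right]=1,\qquad\E\,W^{-s}\leq1.
\end{equation}
Indeed, H\"older's inequality gives $\E\,Q^p\leq(\E\,QW)^p(\E\,W^{-s})^{1-p}$. The variable $\ue^{-V}$ satisfies the first condition in \eqref{eq:W}. In each case we average it, without changing $\bX+\bY$, until the second condition holds too.

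(a) A point mass is trivial, so after a translation let $\mu$ be uniform on $\{0,\ba\}$ with $\ba\neq0$. Put $\kappa=\sqrt{1-p}$ and $\rho=(1-\kappa)/(1+\kappa)$. The law $\Pr{\bY=j\ba}=\kappa\rho^{|j|}$, $j\in\mathbb{Z}$, has characteristic function $1/(1+s\sin^2(\xi\cdot\ba/2))$. By \eqref{eq:zetahat}, it is $\zeta_p[\mu]$.

Given $\bX+\bY=j\ba$, the event $\bX=\ba$ has probability $(1+\kappa)/2$ if $j\geq1$, and $(1-\kappa)/2$ if $j\leq0$. The two cases are equally likely. Let $\pm v$ be the values of $V$, and take $W=\E[\ue^{-V}\mid\bX+\bY]$. The first condition in \eqref{eq:W} holds, and $W=\cosh v\pm\kappa\sinh v$ with equal probabilities. With $\tau=\tanh v$ and $(s)_j=s(s+1)\cdots(s+j-1)$,
\begin{equation}
	\E\,W^{-s}=(1-\tau^2)^{s/2}\sum_{j\geq0}\frac{(s)_{2j}}{(2j)!}(\kappa\tau)^{2j}.
\end{equation}
Since $\kappa^2=1/(1+s)$,
\begin{equation}
	\frac{(s)_{2j}}{(2j)!}\,\kappa^{2j}=\frac{(s/2)_j}{j!}\prod_{i=0}^{j-1}\frac{1+s+2i}{(1+s)(1+2i)}\leq\frac{(s/2)_j}{j!}.
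\end{equation}
The sum is therefore at most $(1-\tau^2)^{-s/2}$, which proves (a).

For (b) and (c), we first derive two estimates. They hold whenever the law of $\bY$ has $\zeta=\zeta_\theta[\mu]$ as a convolution factor. Write $K=K_\theta$. For any atoms $\bx,\bx'$ of $\mu$,
\begin{equation}
	\zeta=(1-\theta)\delta_0+\theta\,\bar\mu*\zeta\geq\theta\beta^2\,\delta_{\bx'-\bx}*\zeta,
\end{equation}
so that $G(\bx)\geq\ue^{-K}G(\bx')$. Thus $V'=\log G(\bX')$ satisfies $|V-V'|\leq K$, and $|V|\leq K$ because $\E V=0$. Put $\sigma^2=\E V^2$ and
\begin{equation}
	T=-\log\frac{\ue^{-V}+\ue^{-V'}}2=\frac{V+V'}2-\log\cosh\frac{V-V'}2.
\end{equation}
Integrating $\tanh x\geq x/\sqrt{1+x^2}$ over $x\geq0$ gives $\log\cosh x\geq\sqrt{1+x^2}-1\geq x^2/(2+|x|)$. Hence $\E T\leq-\sigma^2/(K+4)$. Since $T$ lies between $V$ and $V'$, we also have $|T|\leq K$ and $\E T^2\leq2\sigma^2$. Now use $\ue^x\leq1+x+x^2$ for $|x|\leq1$. For $0<t\leq1/K$, we obtain
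\begin{equation}\label{eq:mgf}
	\E\,\ue^{tV}\leq1+t^2\sigma^2,\qquad\E\,\ue^{tT}\leq1-\frac{t\sigma^2}{K+4}+2t^2\sigma^2.
\end{equation}

(b) Here $\theta=1/2$ and $s=1$. Write $\bX+\bY=\bX^{(1)}+\dots+\bX^{(2\ell)}+\bZ$, where $\bX^{(1)}=\bX$, each $\bX^{(i)}$ has law $\mu$, $\bZ\sim\zeta$, and all are independent. Take
\[
	W=\frac1{2\ell}\sum_{i=1}^{2\ell}\frac1{G(\bX^{(i)})}.
\]
The first condition in \eqref{eq:W} holds because the $\bX^{(i)}$ are exchangeable. Grouping them in pairs, we have $W=\ell^{-1}\sum_{j=1}^\ell\ue^{-T_j}$ with independent copies $T_j$ of $T$. By the inequality of arithmetic and geometric means, and \eqref{eq:mgf} with $t=1/\ell\leq1/(2K+8)$,
\begin{equation}
	\E\,W^{-1}\leq\left(\E\,\ue^{T/\ell}\right)^{\ell}\leq1.
\end{equation}

(c) Here $s\leq\theta/(2K+8)$. Represent $\bY$ as $B\,(\bX'-\bX''+\bZ)$, where $B$ is Bernoulli with mean $\theta$, $\bX',\bX''\sim\mu$, $\bZ\sim\zeta$, and all are independent. Take $W=\ue^{-V}$ if $B=0$, and $W=\ue^{-T}$ if $B=1$. On $\{B=1\}$, the sum $\bX+\bY$ is symmetric in $\bX$ and $\bX'$, so the first condition in \eqref{eq:W} holds. By \eqref{eq:mgf},
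\begin{equation}
	\E\,W^{-s}=(1-\theta)\E\,\ue^{sV}+\theta\,\E\,\ue^{sT}\leq1-\frac{\theta s\sigma^2}{K+4}+2s^2\sigma^2\leq1.
\end{equation}
\end{IEEEproof}

\begin{lemma}\label{lem:replace}
For every $\beta\in(0,1/2]$ there is $\theta=\theta(\beta)\in(0,1/2]$ with the following property. If $\mu$ is a finitely supported law on $\bR^n$ whose atoms have mass at least $\beta$, then
\begin{equation}
	\|f*\mu\|_r\leq\|f*\zeta_\theta[\mu]\|_r
\end{equation}
for all $r\in(1,2]$ and all nonnegative $f\in L^r(\bR^n)$.
\end{lemma}

\begin{IEEEproof}
For a square integrable variable $U$, put $\Ent(U^2)=\E[U^2\log(U^2/\E U^2)]$. If $U\geq0$, then $M(r)=(\E\,U^{2/r})^r$ is log-convex on $[1,2]$ by H\"older's inequality, and hence convex. Its right derivative at $1$ is $-\Ent(U^2)$, and $M(1)-M(2)=\Var U$. Therefore
\begin{equation}\label{eq:interp}
	(r-1)\Var U\leq\E U^2-\left(\E\,U^{2/r}\right)^r\leq(r-1)\Ent(U^2).
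\end{equation}
Let $u=f^{r/2}\in L^2$ and $\bX\sim\mu$. Apply the left inequality to $U=u(\bx-\bX)$ and integrate over $\bx$. We get
\begin{equation}\label{eq:drop1}
	\|f\|_r^r-\|f*\mu\|_r^r\geq(r-1)\,\mathcal{E},\qquad\mathcal{E}:=\tfrac12\,\E\left\|u(\cdot-\bX+\bX')-u\right\|_2^2.
\end{equation}

Represent $\bY\sim\zeta_\theta[\mu]$ as a sum of $N$ independent steps with law $\bar\mu$, where $\Pr{N=j}=(1-\theta)\theta^j$. Let $\omega$ record $N$ and the steps. With $K=K_\theta$ and $\theta\leq1/2$, each possible outcome has probability $P(\omega)\geq\frac12\ue^{-KN}$.

Fix $\bx$, and put $U=u(\bx-\bY)$ and $\Delta=U-u(\bx)$. Rothaus' inequality \cite[Lemma 5.1.4]{BGL14} states that $\Ent((\Delta+a)^2)\leq\Ent(\Delta^2)+2\E\Delta^2$ for every constant $a$. Also $\Delta(\omega)^2/\E\Delta^2\leq1/P(\omega)$. Together these give
\[
	\Ent(U^2)\leq\E\left[(3+KN)\Delta^2\right].
\]
By the triangle and Cauchy--Schwarz inequalities, $\E\left[\|u(\cdot-\bY)-u\|_2^2\mid N\right]\leq2N^2\mathcal{E}$. Integrating the right inequality of \eqref{eq:interp} over $\bx$, we thus find
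\begin{equation}\label{eq:drop2}
	\|f\|_r^r-\|f*\zeta_\theta[\mu]\|_r^r\leq2(3+K)\,\E[N^3]\,(r-1)\,\mathcal{E}.
\end{equation}
As $\theta\to0$, we have $\E[N^3]=O(\theta)$, while $K=\log(1/(\theta\beta^2))$. So we can fix $\theta$, depending only on $\beta$, with $2(3+K)\E[N^3]\leq1$. The lemma follows from \eqref{eq:drop1} and \eqref{eq:drop2}.
\end{IEEEproof}

The last lemma supplies the blocks for Example \ref{ex:one}. Its proof uses the leftover hash argument of \cite{ILL89}.

\begin{lemma}\label{lem:block}
For every accuracy $\epsilon>0$ and level $L>0$, there are an integer $M\geq2$, a finite set $S\subset\mathbb{Z}$, and a finite linear combination $D$ of independent fair bits with nonnegative integer coefficients, such that:
\begin{enumerate}
	\item $0\leq D\leq2M-2$;
	\item the law of $D\bmod M$ is within $\epsilon$ of uniform in total variation;
	\item $\Pr{D\in S}\log\left(M/(2\,\#S)\right)\geq L$.
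\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\bZ\in\{0,1,2\}^N$ have independent coordinates, each the sum of two fair bits, and let $P$ be its mass function. The variable $-\log_2P(\bZ)-N$ is binomial with parameters $(N,1/2)$. Let $\Phi$ be the standard normal distribution function, and fix $a>0$ with $\Phi(-2a)<\epsilon/4$. Put $t=3N/2-(a+1)\sqrt N$. For large $N$, choose a prime $M_0\in[2^t,2^{t+1}]$ with $M_0\geq3$. Define
\begin{equation}
	\mathcal{G}=\{\bz:P(\bz)\leq2^{-t-\sqrt N}\},\qquad\mathcal{H}=\{\bz:P(\bz)\geq2^{-t+\sqrt N}\}.
\end{equation}
By the central limit theorem, $P(\mathcal{G}^c)\to\Phi(-2a)$ and $P(\mathcal{H})\to\Phi(-2a-4)>0$. Also $\#\mathcal{H}\leq M_02^{-\sqrt N}$.

Choose $\mathbf{c}$ uniformly from $\{0,\dots,M_0-1\}^N$, and let $\nu$ be the image of $P|_{\mathcal{G}}$ under $\bz\mapsto\mathbf{c}\cdot\bz\bmod M_0$. Two distinct points of $\{0,1,2\}^N$ have the same image with probability $1/M_0$. Hence
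\begin{equation}
	\E_{\mathbf{c}}\sum_y\left(\nu(y)-\frac{P(\mathcal{G})}{M_0}\right)^2\leq\sum_{\bz\in\mathcal{G}}P(\bz)^2\leq2^{-t-\sqrt N}.
\end{equation}
Fix a $\mathbf{c}$ for which the sum over $y$ obeys this bound. By the Cauchy--Schwarz inequality, the distance of $\mathbf{c}\cdot\bZ\bmod M_0$ from uniform is at most $2^{(1-\sqrt N)/2}+2P(\mathcal{G}^c)$. This is less than $\epsilon$ for large $N$.

Finally, let $B$ be uniform on $\{0,\dots,2^N-1\}$ and independent of $\bZ$. Set
\[
	M=2^NM_0,\qquad D=\mathbf{c}\cdot\bZ+M_0B,\qquad S=\{\mathbf{c}\cdot\bz+M_0b:\ \bz\in\mathcal{H},\ 0\leq b<2^N\}.
\]
Property 1) follows from $2N\leq2^N$. The law of $D\bmod M$ is invariant under adding $M_0$, so its distance from uniform equals that of $\mathbf{c}\cdot\bZ\bmod M_0$. This is property 2). Since $\Pr{D\in S}\geq P(\mathcal{H})$ and $\#S\leq M2^{-\sqrt N}$, property 3) holds once $N$ is large enough.
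\end{IEEEproof}

\end{document}
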